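# DUAL STOCHASTIC DOMINANCE FROM ONE AREA COMPUTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogryczak and Ruszczyński proved that the integrated distribution function and the integrated quantile function of an integrable random variable are convex conjugates of each other. Consequently, second degree stochastic dominance can be tested on quantiles. We obtain both conjugacy relations from one identity of Young type, proved by measuring a plane region in two ways. The argument uses no theorem of convex analysis, treats all real probability levels together, and requires only that the negative part of the variable be integrable. For integrable variables we also deduce the consistency of quantile mean–risk models with stochastic dominance.

**Key words.** Stochastic dominance, convex conjugate, quantile function, Lorenz curve, Young's inequality, mean–risk analysis.

**AMS subject classifications.** Primary, 60E15, 26A51; Secondary, 91G70, 90C15

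## 1. Introduction

*Second degree stochastic dominance* has two descriptions. One compares expected shortfalls below every target, and the other compares integrals of quantiles up to every probability level. Ogryczak and Ruszczyński [6, Thms. 3.1 and 3.2] explained their equivalence by showing that the two functions being compared are convex conjugates. This is the main theorem of [6], and the results there on *mean–risk models* rest on it.

The proof in [6] inverts a subdifferential, recovers a convex function from its subgradients, and applies the biconjugation theorem. Rockafellar and Royset [8] and Gushchin and Borzykh [3] also work within convex analysis, and [3] covers variables without a finite mean. The more direct proof of Föllmer and Schied [1, Lem. A.26] computes one of the two conjugates. It uses the quantile transform, locates a maximizer by one-sided derivatives when $0<p<1$, and handles the levels $p<0$, $p=0$, $p=1$ and $p>1$ separately. The other conjugate is the subject of the reverse formula of Guan, Jiao and Wang [2]. A further direct proof appears in [4, Prop. 4.1].

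The separate cases arise because the supremum need not be attained unless $0<p<1$. We avoid them by computing the value of the supremum without looking for a maximizer. That value is an area, possibly infinite. The computation is the same for a monotone function and for its inverse, so it gives both halves of the theorem.

The ingredients are classical. The area picture is that of Young's inequality [12], and it is remarked in [6], without details, that generalizations of that inequality yield the theorem. Conjugacy of the primitives of inverse monotone functions belongs to [7, §24]. Maximizing a partial sum by keeping its positive terms is a standard device of majorization theory [5]. Fubini's theorem is used systematically for quantile integrals in [10]. Our contribution is only the shorter arrangement of these ideas, and none of the works just cited is needed to check it.

Definitions are collected in §2, and §3 contains the whole proof of the main theorem. Its consequences for risk measures and for optimization are drawn in §4 and §5, and §6 concludes.

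We write $a^+=\max(a,0)$, $a^-=(-a)^+$, $\bar{\mathbb R}=[-\infty,+\infty]$, and $\Phi^*(y)=\sup_{x\in\mathbb R}\{xy-\Phi(x)\}$. Integrals may be infinite and are oriented: $\int_a^b=-\int_b^a$.

## 2. Stochastic Dominance and Quantile Functions

Let $X$ be a real random variable with $\mathbb E X^-<\infty$, and let $F_X(\eta)=\mathbb P\{X\le\eta\}$. Its *second performance function* is

$$F_X^{(2)}(\eta)=\int_{-\infty}^{\eta}F_X(\xi)\,d\xi=\mathbb E(\eta-X)^+<\infty, \tag{2.1}$$

where the second equality is Tonelli's theorem. We write $X\succeq_{SSD}Y$ if $F_X^{(2)}\le F_Y^{(2)}$ on $\mathbb R$. If, in addition, $Y\succeq_{SSD}X$ fails, we write $X\succ_{SSD}Y$.

A number $\eta$ is a *$p$-quantile* of $X$ if $\mathbb P\{X<\eta\}\le p\le\mathbb P\{X\le\eta\}$. We use the usual formulas for the *first and second quantile functions*, but for all real arguments:

$$F_X^{(-1)}(\alpha)=\inf\{\xi\in\mathbb R: F_X(\xi)\ge\alpha\},\qquad F_X^{(-2)}(p)=\int_0^pF_X^{(-1)}(\alpha)\,d\alpha. \tag{2.2}$$

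The negative part of $F_X^{(-1)}$ is integrable on $(0,\infty)$, so the integral exists. This familiar fact will also come out of the proof below. Since $F_X^{(-1)}(\alpha)$ equals $-\infty$ for $\alpha\le0$ and $+\infty$ for $\alpha>1$, we have $F_X^{(-2)}(p)=+\infty$ for $p\notin[0,1]$. Thus (2.2) defines exactly the function considered in [6].

**DEFINITION 2.1.** *Nondecreasing functions $f,g:\mathbb R\to\bar{\mathbb R}$ form an* inverse pair *if, for all real $s$ and $t$,*

$$f(s)<t\ \Rightarrow\ g(t)\ge s,\qquad\quad f(s)>t\ \Rightarrow\ g(t)\le s. \tag{2.3}$$

By contraposition, this condition is symmetric in $f$ and $g$. It holds for $F_X$ and $F_X^{(-1)}$ by (2.2) and the monotonicity of $F_X$.

## 3. Conjugate Functions as Areas

We compute the conjugate of the primitive of a monotone function.

**LEMMA 3.1.** *Let $f,g$ be an inverse pair, and suppose that $\Phi(x)=\int_0^xf(s)\,ds$ exists in $(-\infty,+\infty]$ for every real $x$. Then*

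$$\Phi^*(y)=\int_{f(0)}^{y}g(t)\,dt\quad\text{for every } y\in\mathbb R. \tag{3.1}$$

*Proof.* Replacing $f(s)$, $g(t)$, $y$ by $-f(-s)$, $-g(-t)$, $-y$ preserves the assumptions and both sides of (3.1). So we may assume that $y\ge f(0)$.

We have $xy-\Phi(x)=\int_0^x(y-f(s))\,ds$, and the integrand is nonincreasing in $s$ and nonnegative for $s\le0$. The integral therefore grows with $x$ as long as the integrand is positive, and never grows afterwards. This gives the first equality in

$$\begin{aligned}
\Phi^*(y)=\int_0^\infty (y-f(s))^+\,ds
&=\operatorname{area}\{(s,t): s>0,\ t<y,\ f(s)<t\}\\
&=\operatorname{area}\{(s,t): s>0,\ t<y,\ s<g(t)\}=\int_{-\infty}^y g(t)^+\,dt.
\end{aligned}$$

The first area is computed by vertical sections and the second by horizontal ones. They agree because, by (2.3), the two sets differ only on the graphs $t=f(s)$ and $s=g(t)$, which have area zero. Finally, (2.3) with $s=0$ shows that $g\le0$ to the left of $f(0)$ and $g\ge0$ to the right of it. Hence the last integral is the one in (3.1). □

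The main theorem is this lemma applied to one pair in its two orders.

**THEOREM 3.2.** *If $\mathbb EX^-<\infty$, in particular if $X$ is integrable, then on the whole real line*

(i) $[F_X^{(2)}]^*=F_X^{(-2)}$;

(ii) $[F_X^{(-2)}]^*=F_X^{(2)}$.

*Proof.* Take $f=F_X$ and $g=F_X^{(-1)}$. Then $\Phi=F_X^{(2)}-F_X^{(2)}(0)$, and (3.1) reads

$$[F_X^{(2)}]^*(p)+F_X^{(2)}(0)=\int_{F_X(0)}^{p}F_X^{(-1)}(\alpha)\,d\alpha\quad\text{for every }p\in\mathbb R. \tag{3.2}$$

Since $[F_X^{(2)}]^*(0)=-\inf F_X^{(2)}=0$, setting $p=0$ gives

$$F_X^{(2)}(0)=\int_{F_X(0)}^{0}F_X^{(-1)}(\alpha)\,d\alpha. \tag{3.3}$$

This finite number is the integral of the negative part of $F_X^{(-1)}$ over $(0,\infty)$, as announced in §2. Subtracting (3.3) from (3.2) yields (i).

Now take $f=F_X^{(-1)}$ and $g=F_X$. Then $\Phi=F_X^{(-2)}$ and $f(0)=-\infty$, so (3.1) is (ii). □

The quantile description of dominance follows immediately.

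**THEOREM 3.3.** *If $\mathbb EX^-$ and $\mathbb EY^-$ are finite, then*

$$X\succeq_{SSD}Y\quad\Leftrightarrow\quad F_X^{(-2)}(p)\ge F_Y^{(-2)}(p)\ \text{ for all }p\in[0,1].$$

*Proof.* Outside $[0,1]$ both second quantile functions equal $+\infty$. By its definition, conjugation reverses pointwise inequalities. Hence Theorem 3.2(i) gives the forward implication and Theorem 3.2(ii) the converse. □

Although maximizers were not needed above, they are easy to identify, as in [6, Cor. 3.3].

**COROLLARY 3.4.** *Let $\mathbb EX^-<\infty$, $p\in[0,1]$ and $\eta\in\mathbb R$. Each of the following conditions implies the others:*

(i) *$\eta$ is a $p$-quantile of $X$;*

(ii) *$\eta$ maximizes $\xi\mapsto p\xi-F_X^{(2)}(\xi)$;*

(iii) *$p$ maximizes $\alpha\mapsto\alpha\eta-F_X^{(-2)}(\alpha)$;*

(iv) $F_X^{(2)}(\eta)+F_X^{(-2)}(p)=p\eta$.

*Proof.* By Theorem 3.2, both (ii) and (iii) restate (iv). Condition (ii) says that $\int_\eta^\xi(p-F_X(s))\,ds\le0$ for all $\xi$. By monotonicity, this holds exactly when $F_X\le p$ on $(-\infty,\eta)$ and $F_X\ge p$ on $(\eta,\infty)$, which is (i). □

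REMARK 1. The shortest alternative proof that we know can be assembled from the ideas of [1, 2]. It has four steps:

1. Show that $F_X^{(-1)}$ on $(0,1)$ has the law of $X$, and rewrite (2.1) as an integral over probability levels.
2. Maximize over $p$ to obtain Theorem 3.2(ii).
3. Maximize over $\eta$ to obtain Theorem 3.2(i) for $0<p<1$.
4. Determine both asymptotes of $F_X^{(2)}$ to settle $p\le0$ and $p\ge1$.

In the proof above the first step is absent, and the other three become a single computation followed by the normalization (3.3). Its only tools are Tonelli's theorem and monotone convergence. The saving over this route is naturally smaller than the saving over [3, 6]. Our account of [1, 2] is from memory, and the comparison does not extend to the proof in [4], whose details we have not seen.

## 4. Dual Risk Measures

From now on all variables are integrable, and $\mu_X=\mathbb EX$. Theorem 3.2(i) and (2.1) give the formula of Rockafellar and Uryasev [9],

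$$F_X^{(-2)}(p)=\sup_{\eta\in\mathbb R}\mathbb E\{p\eta-(\eta-X)^+\},\qquad p\in[0,1]. \tag{4.1}$$

In particular, $F_X^{(-2)}(1)=\sup_\eta\mathbb E\min(X,\eta)=\mu_X$. Thus $F_X^{(-1)}$ is integrable on $(0,1)$, and $F_X^{(-2)}$ is finite and continuous on $[0,1]$.

For $p\in(0,1]$, the *weighted deviation from a quantile* and the *tail Gini measure* of [6] are

$$h_X(p)=p\mu_X-F_X^{(-2)}(p),\qquad G_X(p)=\frac2{p^2}\int_0^ph_X(\alpha)\,d\alpha.$$

The quantity $\Gamma_X=G_X(1)$ is *Gini's mean difference*, and $F_X^{(-2)}(p)/p$ is the *tail Value-at-Risk*. The next statement collects results of [6, §§4–5]. The dominance inequality for $\Gamma$ goes back to Yitzhaki [11].

**PROPOSITION 4.1.** *Let $p\in(0,1]$, and let $r_X$ be $h_X(p)/p$ or $G_X(p)$. Then $r$ is convex, positively homogeneous and continuous on $\mathcal L_1$, and*

$$X\succeq_{SSD}Y\quad\Rightarrow\quad\mu_X\ge\mu_Y\ \text{ and }\ \mu_X-r_X\ge\mu_Y-r_Y.$$

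*The last inequality is strict if $r=\Gamma$ and $X\succ_{SSD}Y$.*

*Proof.* The expectation in (4.1) is jointly concave and positively homogeneous in $(\eta,X)$, and it is 1-Lipschitz in $X\in\mathcal L_1$. Its supremum over $\eta$ has the same three properties as a function of $X$. Moreover,

$$\mu_X-\frac{h_X(p)}p=\frac{F_X^{(-2)}(p)}p,\qquad \mu_X-G_X(p)=\frac2{p^2}\int_0^pF_X^{(-2)}(\alpha)\,d\alpha.$$

These formulas give the stated properties of $r$. Together with Theorem 3.3 and $\mu_X=F_X^{(-2)}(1)$, they also give the two inequalities. If $X\succ_{SSD}Y$, then $F_X^{(-2)}-F_Y^{(-2)}$ is continuous, nonnegative and not identically zero on $[0,1]$, so its integral is positive. □

## 5. Efficient Solutions of Mean–Risk Models

With $r$ as in Proposition 4.1, consider the problem

$$\max_{X\in Q}\ (\mu_X-\lambda r_X). \tag{5.1}$$

An element of $Q$ is *SSD-efficient* if no element of $Q$ strictly dominates it. The three models of [6, Thms. 5.3–5.5] can be treated together. The idea of breaking ties with $\Gamma$ is taken from there.

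**THEOREM 5.1.** *Let $Q$ be a nonempty, convex, closed and bounded subset of $\mathcal L_q$, where $1<q<\infty$, and let $\lambda\in(0,1]$. Then (5.1) has a solution, and for every solution $X$ there is an SSD-efficient solution $X^*\succeq_{SSD}X$. If $\lambda<1$, then $\mu_{X^*}=\mu_X$ and $r_{X^*}=r_X$. If $r=\Gamma$, then every solution is SSD-efficient.*

*Proof.* Since $\mathcal L_q$ is reflexive, $Q$ is weakly compact. Continuous concave functionals are weakly upper semicontinuous, so a solution exists. For any solution $X$, the set

$$Q_X=\{Z\in Q: Z\succeq_{SSD}X\}=\bigcap_{\alpha\in[0,1]}\{Z\in Q:F_Z^{(-2)}(\alpha)\ge F_X^{(-2)}(\alpha)\}$$

contains $X$ and, by the same semicontinuity, is weakly compact. Let $X^*$ maximize $\mu-\Gamma$ over $Q_X$. An element of $Q$ strictly dominating $X^*$ would lie in $Q_X$ and have a larger value of $\mu-\Gamma$. Hence $X^*$ is efficient.

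The objective equals $(1-\lambda)\mu+\lambda(\mu-r)$. By Proposition 4.1, neither $\mu$ nor $\mu-r$ decreases on passing from $X$ to $X^*$. So $X^*$ is a solution, and for $\lambda<1$ both quantities must be unchanged. If $r=\Gamma$, strict dominance strictly increases the objective, so $X$ itself is efficient. □

REMARK 2. In the manuscript version of [6], Theorems 5.4 and 5.5 assert equality of means and risks for $\lambda=1$ as well. This can fail. Let $\mathbb P(A)=1/2$, $Q=\{c\mathbf 1_A:0\le c\le1\}$, $p=1/2$ and $\lambda=1$. For every $X\in Q$ the function $F_X^{(-2)}$ vanishes on $[0,1/2]$, so the objective is identically zero for either risk measure. The solution $X=0$ is the only element of $Q$ with mean zero, and it is strictly dominated by $\mathbf 1_A$.

## 6. Conclusions

Once the quantile function is defined on the whole line, the two conjugacy relations of [6] are instances of the single formula

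$$\Big[\int_0^{\,\cdot}f\Big]^*(y)=\int_{f(0)}^yg$$

for an inverse pair $f,g$. For every random variable with integrable negative part, this formula covers atoms, unbounded supports, the endpoints of $[0,1]$ and the infinite values outside it. The quantile characterization of second degree stochastic dominance follows because conjugation reverses inequalities.
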